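# Limits of the Bias–Variance Trade-off When the Shape of the Bandwidth Matrix Is Unknown

Claude

*Autonomous unpublished manuscript*

## Introduction

A bandwidth matrix $H=h^2A$, $\det A=1$, has a scale $h$ and a shape $A$. For a second order kernel and a fixed shape, the product $AIvar\cdot(AIbias^2)^{d/4}$ does not depend on $h$, so a change of scale moves the estimate along a fixed curve. The iterative method of Horová and Zelinka (2007), carried over to full matrices by Horová, Koláček, Vopatová and Zelinka (HKVZ below), locates the best point of this curve through the balance $AIvar=\frac4d AIbias^2$. HKVZ take the shape from the sample covariance matrix. The present paper asks how much of the curve of the *best* shape can be reached, by any method, when that shape is unknown.

We answer this in the minimax sense, at the level of exponents, for Sobolev classes on $\mathbf R^d$, $d\ge2$, with no restriction on the support. For second order smoothness, three things happen as the permitted integrated squared bias falls below its balanced value $n^{-4/(d+4)}$.

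- Down to about $n^{-8/(d+8)}$, a data-driven matrix follows the curve.
- From there to about $n^{-8/(d+4)}$, every estimator pays an additional power of $n$ in variance. We find this power and attain it with a bandwidth matrix selector.
- At any smaller power of $n$, the variance of every estimator exceeds all powers of $n$.

For diagonal shapes the middle range costs at most a logarithmic factor. In the plane, up to logarithms, the least squared bias compatible with bounded variance is $n^{-2}$ for a known shape, $n^{-4/3}$ for an unknown diagonal shape and $n^{-16/17}$ for an unknown full shape.

Bias–variance bounds valid for all estimators are due to Low (1995) for linear functionals and to Derumigny and Schmidt-Hieber (2023) for integrated errors. The latter treat one known Sobolev ball in white noise and leave adaptation aside. Theorem 1 is the density analogue of their bound and serves as a benchmark. Work on unknown shapes concerns the total risk. Varet et al. (2019) prove an oracle inequality for full matrices, and Ammous et al. (2023) adapt to an unknown linear transformation up to a logarithm. At a point, an unknown orientation has a logarithmic price (Lepski and Rebelles (2020), Serdyukova (2026)). To our knowledge, the polynomial and superpolynomial prices found here are new.

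## Multivariate kernel density estimation

Let $X_1,\dots,X_n$, $n\ge2$, be independent with density $f$ on $\mathbf R^d$. The following assumptions and notation are used throughout.

- $d\ge2$, and $k$ is a positive even integer. Positive constants $c,C,c_1,C_1,\dots$ depend only on $d$ and $k$. Unnumbered ones may change from line to line.
- $\gamma=d/(2k)$, $\kappa=(d-1)(1+\gamma)$, and
$$b_0=\frac1{1+\gamma},\qquad b_1=\frac2{2+\gamma},\qquad b_2=\frac2{1+\gamma}.$$
- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbf R^d)$. We write $\varphi_g(t)=\int e^{it^Tx}g(x)dx$ and $d\mu=(2\pi)^{-d}dt$.
- A *shape* is a symmetric positive definite matrix $A$ with $\det A=1$. We put $\mathcal E_A=\{t:t^TAt\le1\}$ and
$$\Psi_A(g)=\int(t^TAt)^k|\varphi_g|^2d\mu=\Big\|\Big(\sum a_{ij}\partial_i\partial_j\Big)^{k/2}g\Big\|^2 .$$
- $\mathcal F_A$ is the set of densities with $\Psi_A(f)\le1$. The classes $\mathcal F_{diag}$ and $\mathcal F_{full}$ are the unions of $\mathcal F_A$ over diagonal shapes and over all shapes.

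Splitting $\int|\varphi_f|^2d\mu$ at $\mathcal E_A$ shows that $\|f\|\le C$ on $\mathcal F_{full}$.

For $k=2$, $\Psi_A(f)=\int\mathrm{tr}^2(AD^2f)$ is the functional of HKVZ, and the optimal AMISE is proportional to $(\min_A\Psi_A(f))^{d/(d+4)}n^{-4/(d+4)}$. Thus $\mathcal F_{full}$ consists exactly of the densities whose optimal AMISE does not exceed a given level. Other levels follow by rescaling.

An estimator is any measurable function $T$ of the sample with values in $L^2(\mathbf R^d)$ whose mean exists. Put
$$Ibias^2\,T=\|E_fT-f\|^2,\qquad Ivar\,T=E_f\|T-E_fT\|^2,$$
$$\mathcal V_n(B,\mathcal F)=\inf\Big\{\sup_{\mathcal F}Ivar\,T:\ \sup_{\mathcal F}Ibias^2\,T\le B\Big\},\qquad\inf\emptyset=\infty .$$

We use the kernel of order $k$ with $\varphi_K(t)=\exp(-|t|^k/2)$, which is the normal kernel for $k=2$. Let $K_H=(\det H)^{-1/2}K(H^{-1/2}\cdot)$. The estimate $\hat f(\cdot,H)=n^{-1}\sum K_H(\cdot-X_i)$ has integrated squared bias
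$$\beta(H)=\int\zeta_H^2|\varphi_f|^2d\mu,\qquad \zeta_H(t)=1-\exp\{-(t^THt)^{k/2}/2\}.$$
The function $\beta$ is increasing in the matrix order $\preceq$ and is at most $\|f\|^2$. Moreover, for $s>0$,
$$\beta(s^{1/k}A)\le s\Psi_A(f),\qquad Ivar\,\hat f(\cdot,H)\le n^{-1}\|K\|^2(\det H)^{-1/2}.\tag{1}$$
Taking $H=B^{1/k}A$ gives $\mathcal V_n(B,\mathcal F_A)\le Cn^{-1}B^{-\gamma}$.

## Known shape

### A family of perturbed densities

Fix a smooth, radial, compactly supported density $u$ which is a positive constant on the unit ball. Fix also $\psi=\partial_1^{d+1}\chi$ with $\chi\in C_c^\infty((0,1)^d)$ and $\|\psi\|=1$. For $R>0$, $q\ge1$, an orthogonal matrix $U$ and $y\in[0,1]^d$, define
$$f_0=R^{-d}u(\cdot/R),\qquad \eta=f_0(0),\qquad v=(48\Psi_I(\psi)B)^\gamma,$$
$$S=v^{1/d}U\,\mathrm{diag}(q^{1-d},q,\dots,q),\qquad A=v^{-2/d}SS^T .$$
Let $J$ consist of those $j\in\mathbf Z^d$ for which $S(j+[0,2]^d)$ lies in the ball $\{|x|\le R\}$. This set does not depend on $U$. Put $m=\#J$, $a=(12B/m)^{1/2}$ and
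$$\psi_j=v^{-1/2}\psi(S^{-1}\cdot-j-y),\qquad g_\theta=\sum_{j\in J}\theta_j\psi_j,\qquad\theta\in[-a,a]^J .$$
The $\psi_j$ are orthonormal, have disjoint supports in that ball and integrate to zero.

Suppose that, for sufficiently small $c_1,c_2$,
$$1\le q\le c_1R^{1+\gamma},\qquad BR^d\le c_2.\tag{2}$$
Then $v^{1/d}q\le C(BR^d)^{\gamma/d}R\le R/(4\sqrt d)$. Hence $m\asymp R^d/v$ and $m\eta\asymp B^{-\gamma}$. Further,
$$\Psi_A(g_\theta)=v^{-1/\gamma}\Psi_I(\psi)|\theta|^2\le\tfrac14,\qquad \Psi_A(f_0)\le q^{2k}R^{-2k-d}\Psi_I(u)\le\tfrac14,$$
and $\|g_\theta\|_\infty^2\le CBR^{-d}\le\eta^2/4$. Therefore $f_0+g_\theta\in\mathcal F_A$, and this density is at least $\eta/2$ on the ball. We write $R_0=c_1^{-1/(1+\gamma)}$.

**Theorem 1.** *For every shape $A$ and $0<B\le c$,*
$$\mathcal V_n(B,\mathcal F_A)\ge c\,n^{-1}B^{-\gamma}.$$

*Proof.* A linear map of determinant one reduces the claim to $A=I$. Take $R=R_0$, $q=1$, $U=I$ and $y=0$. Let $T$ have $Ibias^2\le B$ and $Ivar\le V<\infty$ on $\mathcal F_I$, and put $M_j(\theta)=E_{f_0+g_\theta}\langle T-f_0,\psi_j\rangle$. These functions are polynomials in $\theta$. The Fisher information for $\theta_j$ is at most $2n/\eta$, so the Bessel and Cramér–Rao inequalities give
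$$\sum(M_j-\theta_j)^2\le B,\qquad\sum(\partial_jM_j)^2\le2nV/\eta .$$
Let $\theta$ be uniform on $[-a,a]^J$, so that $E|\theta|^2=4B$. The Cauchy–Schwarz inequality and integration by parts yield
$$2B\le E\sum\theta_jM_j=E\sum\frac{a^2-\theta_j^2}2\,\partial_jM_j\le\frac{a^2}2\Big(\frac{2mnV}\eta\Big)^{1/2}.$$
Thus $V\ge m\eta/(18n)$. ∎

## Unknown shape

### The price of a full matrix

A widely spread density is compatible with many shapes. If a perturbation of it cannot be detected, an estimator with small bias has to respond to perturbations of all these shapes at once. The next proof combines Ingster's random signs (see Ingster and Suslina (2003)) with rotated bumps, which are also used in the pointwise bounds cited above.

**Theorem 2.** *For $n^{-b_2}\le B\le c$,*
$$\mathcal V_n(B,\mathcal F_{full})\ge c\,n^{-1}B^{-\gamma}\max\big\{1,(n^2B^{2+\gamma})^{-\kappa}\big\}.$$

*Proof.* Put $R^d=c_3/(n^2B^{2+\gamma})$, with $c_3\le\min(c_2,R_0^d)$ small. If $R<R_0$, Theorem 1 suffices. Otherwise $n^2B^{2+\gamma}\le1$, and we take $q=c_1R^{1+\gamma}$. Condition (2) holds because $n^2B^{1+\gamma}\ge1$.

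Let $U$ be Haar distributed, let $y$ be uniform, and let $\theta_j=\pm a$ with equal probabilities, all independently. Then $g=g_\theta$ satisfies $Eg=0$ and $\|g\|^2=12B$. Averaging over $g$ with the sample fixed, define the $L^2$-valued statistic
$$\Xi=E_g\Big[g\prod_{i=1}^n\big(1+g(X_i)/\eta\big)\Big].$$
The product is the likelihood ratio of $f_0+g$ to $f_0$, so $E_{f_0}\Xi=0$. If $T$ has $Ibias^2\le B$ and $Ivar\le V<\infty$ on $\mathcal F_{full}$, then
$$E_{f_0}\langle T-E_{f_0}T,\Xi\rangle=E_g\langle E_{f_0+g}T-f_0,g\rangle\ge12B-\sqrt{12}\,B\ge8B .$$
Let $g'$ be an independent copy of $g$ and put $Z=\langle g,g'\rangle$. By the Cauchy–Schwarz inequality,
$$64B^2\le V\,E_{f_0}\|\Xi\|^2=V\,E\big[Z(1+Z/\eta)^n\big].\tag{3}$$

Condition on $U,y,U',y'$. Then $Z$ is a bilinear form in two independent sets of signs, with variance
$$\tau^2=a^4\sum_{j,l}\langle\psi_j,\psi_l'\rangle^2\le a^4m .$$
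Its odd moments vanish. Khintchine's inequality in each set of signs, with Minkowski's inequality in between, bounds its moment of order $2r$ by $((2r-1)!!)^2\tau^{2r}\le(2r)!\,\tau^{2r}$. Also $(n\tau/\eta)^2\le Cn^2B^{2+\gamma}R^d\le\frac12$ for small $c_3$. Expanding the power, we get
$$E\big[Z(1+Z/\eta)^n\big]\le E\sum_{r\ge1}2r\,(n/\eta)^{2r-1}\tau^{2r}\le\frac{8n}\eta E\tau^2.\tag{4}$$

It remains to use the rotation. For a fixed $w\in L^2$, enlarge $J$ to $\mathbf Z^d$ and apply Plancherel's theorem:
$$E_y\sum_{j\in J}\langle w,\psi_j\rangle^2\le\int|\varphi_w(t)|^2|\varphi_\psi(S^Tt)|^2d\mu(t).$$
Write vectors as $z=(z_1,\tilde z)$. By the choice of $\psi$,
$$|\varphi_\psi(z)|^2\le C|z_1|^{d-1}(1+|\tilde z|)^{-d}.$$
For $t\ne0$ we have $S^Tt=r(q^{1-d}\omega_1,q\tilde\omega)$, where $r=v^{1/d}|t|$ and $\omega$ is uniform on the sphere. On each hemisphere the surface element is $d\tilde\omega/|\omega_1|$. Since $d\ge2$,
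$$E_U|\varphi_\psi(S^Tt)|^2\le C(rq^{1-d})^{d-1}\int_{\mathbf R^{d-1}}(1+rq|\tilde\omega|)^{-d}d\tilde\omega=Cq^{-d(d-1)} .$$
Taking $w=\psi'_l$ and summing over $l$ gives $E\tau^2\le CB^2m^{-1}q^{-d(d-1)}$. Now (3) and (4) imply
$$V\ge c\,n^{-1}m\eta\,q^{d(d-1)}\ge c\,n^{-1}B^{-\gamma}R^{d\kappa}.\qquad∎$$

**Remark.** The moments of $\psi$ up to order two vanish. All densities in this proof therefore have mean zero and the same scalar covariance matrix. The bound remains true if these are known, so neither Scott's rule nor pre-sphering can avoid it. The spreading of the densities is essential. For densities supported in a fixed ball, the Poincaré inequality confines the shapes with $\Psi_A(f)\le1$ to a compact set, and only constants are affected.

### A limit to bias reduction

No density estimator is unbiased in general (Rosenblatt (1956)). Still, on $\mathcal F_A$ every positive bound on the bias can be met with finite variance. This fails when the shape is unknown, even if it is diagonal. The proof uses the polynomial method, in the spirit of Aaronson and Shi (2004) and Wu and Yang (2019).

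**Theorem 3.** *If $Ibias^2\,T\le B$ and $Ivar\,T\le V<\infty$ on $\mathcal F_{diag}$, then*
$$B\ge c\,n^{-b_2}\log^{-4}(n+V)\qquad\text{and}\qquad B\ge c\,n^{-4}.$$

*Proof.* We may assume $B\le1$, so that $E_f\|T\|^2\le V+C$. For $M>0$ let $T_M=T\,\mathbf 1\{\|T\|\le M\}$. On $\mathcal F_{diag}$,
$$\|E_fT_M-f\|\le\delta:=\sqrt B+(V+C)/M .$$

*A segment of densities.* Fix positive integers $m$ and $N$, and now put $v=(\Psi_I(u)/m)^{\gamma/(1+\gamma)}$. For $s=1,\dots,N$ let
$$S_s=v^{1/d}\mathrm{diag}(2^s,2^{-s},1,\dots,1),\qquad A_s=v^{-2/d}S_s^2,\qquad p_s=v^{-1}u(S_s^{-1}\cdot).$$
Let $Y_1,\dots,Y_m$ be independent with the uniform density $w$ on $[-R,R]^d$. For each $s$ define
$$g=\frac1m\sum_{j=1}^mp_s(\cdot-Y_j),\qquad\bar g=Eg=p_s*w,\qquad f_\alpha=\bar g+\alpha(g-\bar g),\quad0\le\alpha\le1 .$$
Put $\rho^2=\|u\|^2/(mv)\asymp m^{-b_0}$, so that $\|p_s\|=\sqrt m\,\rho$.

Let $R\to\infty$ with everything else fixed. Young's inequality gives $\|\bar g\|\to0$ and $\Psi_{A_s}(\bar g)\to0$. With probability tending to one the $m$ bumps are disjoint. In that case $\|g\|=\rho$ and $\Psi_{A_s}(g)=1$, so all $f_\alpha$ lie in the convex set $\mathcal F_{A_s}$ once $R$ is large. Since $T_M$ is bounded, the polynomial
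$$Q_s(\alpha)=E_Y\langle E_{f_\alpha}T_M,g\rangle=\sum_{r=0}^nq_{s,r}\alpha^r$$
satisfies
$$\max_{0\le\alpha\le1}|Q_s(\alpha)-\alpha\rho^2|\le\delta\rho+o(1).\tag{5}$$

*High coefficients.* With $L$ running over subsets of $\{1,\dots,n\}$,
$$q_{s,r}=\sum_{\#L=r}E_Y\int\langle T_M(x),g\rangle\prod_{i\in L}(g-\bar g)(x_i)\prod_{i\notin L}\bar g(x_i)\,dx .$$
Write each occurrence of $g$ as an average over its own uniform label in $\{1,\dots,m\}$. Call the labels $j_0$ in the inner product and $j_i$ for $i\in L$. If some $j_i$, $i\in L$, differs from all other labels, integration over $Y_{j_i}$ gives zero. Otherwise, listing $j_0$ first, at least $r/2$ labels repeat an earlier one. For $r\le m$ this has probability at most $2^r(r/m)^{r/2}$. For fixed labels the integral is at most $2^rM\sqrt m\,\rho$ in absolute value. Hence, for $m=500n^2$ and $r\ge1$,
$$|q_{s,r}|\le M\sqrt m\,\rho\Big(\frac{4en}{\sqrt{rm}}\Big)^r\le M\sqrt m\,\rho\,2^{-r}.\tag{6}$$

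*The linear coefficient.* Here $m$ is arbitrary. For $L=\{i\}$ only $j_i=j_0$ contributes, and this has probability $1/m$. The part containing $-\bar g(x_i)$ is at most $M\|\bar g\|=o(1)$ in absolute value. In the other part substitute $\xi=x_i-Y_{j_0}$. The joint density of $(\xi,x)$ is
$$p_s(\xi)\,w(x_i-\xi)\prod_{l\ne i}\bar g(x_l),$$
which differs from $p_s(\xi)\prod_lw(x_l)$ by $o(1)$ in $L^1$. As $p_s$ is even,
$$q_{s,1}=\frac1m\sum_{i=1}^nE_w\langle T_M,(p_s*p_s)(\cdot-X_i)\rangle+o(1).$$
The law of the sample in this formula does not depend on $s$. The functions $p_s*p_s$ are bounded by $C/v$, and the supports for $s$ and $s'$ meet in volume at most $Cv2^{-|s-s'|}$. Their average over $s$ therefore has squared norm at most $C/(vN)$. Writing $\bar q_r=N^{-1}\sum_sq_{s,r}$, we obtain
$$|\bar q_1|\le CnM(vN)^{-1/2}+o(1).\tag{7}$$

*Conclusion.* Markov's inequality states that $|P'(0)|\le2\ell^2\max_{[0,1]}|P|$ for a polynomial of degree at most $\ell$. Apply it to $P(\alpha)=\sum_{r\le\ell}\bar q_r\alpha^r-\alpha\rho^2$, let $R\to\infty$, and then let $N\to\infty$.

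For $m=1$ and $\ell=n$, (5) and (7) give $\rho\le2n^2\delta$. Letting $M\to\infty$ proves $B\ge cn^{-4}$.

For $m=500n^2$ and $M=2^{\ell/2}$, (5)–(7) give
$$\rho\le2\ell^2\sqrt B+2\ell^22^{-\ell/2}(V+C+23n).$$
Here $\rho^2\asymp n^{-b_2}\ge n^{-2}$. With $\ell=\lceil C\log(n+V)\rceil$ the last term is at most $\rho/2$, and so $B\ge\rho^2/(16\ell^4)$. ∎

## Choice of bandwidth matrix

We now show that the powers of $n$ in Theorem 2 and in the first bound of Theorem 3 are exact. Assume that $n$ is large and
$$C_1(n^{-1}\log n)^{b_2}\le B\le n^{-b_0}.\tag{8}$$
Split the sample into three nearly equal parts. Let $\ell$ be the least odd integer above $C_2\log n$, with $C_2$ large, and let $\nu=\lfloor n/(4d\ell)\rfloor$. Take $d\ell$ disjoint blocks of size $\nu$ from the first part and $\ell$ such blocks from the second. Put
$$\lambda=\nu^2B^{1+\gamma}.$$
The constant $C_1$ is chosen last, so $\lambda$ may be assumed to exceed any given constant.

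### Candidate shapes

Let $D$ run through the invertible matrices whose columns are $d$ differences of $2d$ distinct observations from the first part. Let $Q$ run through the symmetric positive definite integer matrices with entries bounded by $n^{5d(d+1)}$. The list $\mathcal A$ consists of $I$ and of all matrices $DQD^T$, normalized to determinant one. It has at most $n^C$ members, with $C$ independent of $C_1$ and $C_2$.

**Lemma 1.** *Let $f\in\mathcal F_A$ and $\|f\|^2\ge B$. With probability at least $1-Cn^{-2}$, some $A^*\in\mathcal A$ satisfies $A^*\preceq3A$, and hence $\Psi_{A^*}(f)\le3^k$.*

*Proof.* The matrices $DQD^T$ are equivariant under linear maps of determinant one, so let $A=I$. Hölder's inequality gives $\|\nabla f\|^2\le\|f\|^{2-2/k}$. Divide $\mathbf R^d$ into cubes of side $h=c\|f\|^{1/k}\le d^{-1/2}$, with probabilities $\pi_j$. For small $c$, the Poincaré inequality shows that averaging $f$ over the cubes retains half of $\|f\|^2$. Thus
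$$\sum\pi_j^2\ge h^d\|f\|^2/2\ge cB^{1+\gamma}.$$
The number of pairs in one block that share a cube has mean $z\ge c\lambda$. Its variance is at most $z+\nu^3\sum\pi_j^3\le z+Cz^{3/2}$. For large $\lambda$, a block therefore contains such a pair with probability at least $1/2$. With probability at least $1-d2^{-\ell}$ we obtain $d$ disjoint pairs whose differences have length at most one.

For fixed indices the $d$ differences are independent, with density bounded by $\|f\|^2\le C$. The absolute determinant is the product of the distances of each column from the span of the preceding ones. So the probability that all lengths are at most one and $|\det D|\le\epsilon^d$ is at most $C\epsilon$. Take $\epsilon=n^{-2d-2}$ and sum over the choices of indices. With probability at least $1-Cn^{-2}$, some $D$ has all its singular values in $[cn^{-2d(d+1)},\sqrt d\,]$.

For this $D$, the matrix $Q_0=d^2(D^TD)^{-1}$ satisfies $Q_0\succeq dI$ and $DQ_0D^T=d^2I$. Rounding its entries changes it by at most $d/2$ in operator norm. This gives an admissible $Q$ with $\frac12Q_0\preceq Q\preceq\frac32Q_0$, and the normalization of $DQD^T$ is at most $3I$. ∎

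### Estimate of the bias

Put $\varepsilon=1/(100d)$ and $s=\varepsilon\lambda B/(64\cdot3^k)$. For large $\lambda$ we have $s\ge B$. Let
$$\mathcal H=\{B^{1/k}A,\ s^{1/k}A:A\in\mathcal A\}\cup\{\infty\},$$
where $K_\infty=0$, $\zeta_\infty=1$ and $\beta(\infty)=\|f\|^2$. For $H,H'\in\mathcal H$ define
$$W=(K_H*K_H-2K_H)-(K_{H'}*K_{H'}-2K_{H'}).$$
On each block of the second part, average $W(X_i-X_j)$ over the pairs $i\ne j$. Let $\Delta(H,H')$ be the median of the $\ell$ averages, and put
$$\hat\beta(H)=\max_{H'\in\mathcal H}\Delta(H,H').$$
This is a median-of-means comparison (cf. Lugosi and Mendelson (2020)) of cross-validation statistics.

**Lemma 2.** *Under the assumptions of Lemma 1, with probability at least $1-Cn^{-2}$, its conclusion holds and, for all $H\in\mathcal H$,*
$$\tfrac12\beta(H)-r\le\hat\beta(H)\le2\beta(H)+r,\qquad r=C_3(B+\sigma),\quad\sigma=(B/\lambda)^{1/2}\|f\|.\tag{9}$$

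*Proof.* Condition on the first part and write $\Sigma=\beta(H)+\beta(H')$. We have
$$\varphi_W=(\zeta_H-\zeta_{H'})(\zeta_H+\zeta_{H'}),$$
so each block average has mean $\beta(H)-\beta(H')$. The first factor is bounded by one in absolute value and has squared $L^2(\mu)$ norm at most $CB^{-\gamma}$. Therefore
$$\|W\|^2\le CB^{-\gamma},\qquad\|W*f\|^2\le2\Sigma,\qquad\|W*f\|_\infty^2\le CB^{-\gamma}\Sigma .$$
By the variance formula for U-statistics, a block average has variance at most
$$\frac4\nu\|f\|\,\|W*f\|\,\|W*f\|_\infty+\frac4{\nu^2}\|W\|^2\|f\|^2\le C(\sigma\Sigma+\sigma^2).$$
Its error is thus at most $\Sigma/2+C\sigma$ with probability at least $3/4$. By Hoeffding's inequality the median violates this bound with probability at most $e^{-\ell/8}$. For large $C_2$ the bound holds for all pairs with probability at least $1-n^{-2}$. The upper inequality in (9) follows at once. For the lower one, take $H'=B^{1/k}A^*$ and use (1). ∎

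### One matrix for many shapes

When the data do not identify the shape, we smooth less than every plausible shape would, in every direction. The next lemma bounds the cost of doing so.

**Lemma 3.** *Let $\mathcal P$ be a finite nonempty set of shapes. Suppose that any $d$ of the ellipsoids $\mathcal E_A$, $A\in\mathcal P$, repetitions allowed, meet in volume at least $\omega>0$. Then some positive definite $G$ satisfies $G\preceq A$ for all $A\in\mathcal P$ and $(\det G)^{-1/2}\le C\omega^{-(d-1)}$.*

*Proof.* Choose $t_1,\dots,t_d$ in the union of the ellipsoids so that $P=(t_1,\dots,t_d)$ has the largest absolute determinant. By Cramer's rule the union lies in $P[-1,1]^d$. Hence it lies in $\{t:t^TGt\le1\}$ for $G=(dPP^T)^{-1}$. This gives $G\preceq A$ for all $A\in\mathcal P$, and $(\det G)^{-1/2}=d^{d/2}|\det P|$.

Let $t_i\in\mathcal E_{A_i}$. By John's theorem the symmetric convex body $\bigcap_i\mathcal E_{A_i}$ contains a centred ellipsoid of volume at least $d^{-d/2}\omega$. After a linear map of determinant one, this ellipsoid is a ball of radius $\varrho$ with $\varrho^d\ge c\omega$. The semiaxes of each $\mathcal E_{A_i}$ are then at least $\varrho$ and have product one, so $|t_i|\le\varrho^{1-d}$. Hadamard's inequality gives $|\det P|\le\varrho^{-d(d-1)}$. ∎

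### The selector

Let $\hat A$ minimize $\hat\beta(B^{1/k}A)$ over $A\in\mathcal A$.

- If $\hat\beta(\infty)\le\lambda B$, put $\hat H=B^{1/k}\hat A$.
- Otherwise let $\mathcal P=\{A\in\mathcal A:\hat\beta(s^{1/k}A)\le\varepsilon\hat\beta(\infty)\}$ and put $\hat H=B^{1/k}G$. Here $G$ is the positive definite matrix of largest determinant with $G\preceq A$ for all $A\in\mathcal P$. If $\mathcal P$ is empty, or if $(\det G)^{-1/2}>C_4(\lambda B)^{-\kappa}$, use $G=I$ instead.

**Theorem 4.** *Let $n$ be large and let (8) hold.*

(i) *The kernel estimate $T=\hat f(\cdot,\hat H)$, computed from the third part of the sample, satisfies on $\mathcal F_{full}$*
$$Ibias^2\,T\le CB,\qquad Ivar\,T\le Cn^{-1}B^{-\gamma}\max\Big\{1,\Big(\frac{\log^2n}{n^2B^{2+\gamma}}\Big)^{\kappa}\Big\}.$$

(ii) *Some estimator satisfies $Ibias^2\,T\le CB$ and $Ivar\,T\le Cn^{-1}B^{-\gamma}\log^{d-1}n$ on $\mathcal F_{diag}$.*

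*Proof.* Since $(1-e^{-1/2})^2>1/7$, every bandwidth matrix satisfies
$$\int_{t^THt>1}|\varphi_f|^2d\mu\le7\beta(H).\tag{10}$$

(i) We first show that $E\beta(\hat H)\le CB$. Recall that $\beta(\hat H)\le\|f\|^2\le C$ and $n^{-2}\le B$. It is therefore enough to assume $\|f\|^2\ge B$ and to work on the event of Lemma 2. There (1) and (9) give
$$\beta(B^{1/k}\hat A)\le4\cdot3^kB+4r.\tag{11}$$

Suppose that $\hat\beta(\infty)\le\lambda B$. Then $\|f\|^2\le2\lambda B+2r$, which implies $\|f\|^2\le C\lambda B$. Thus $r\le CB$, and (11) gives $\beta(\hat H)\le CB$.

Suppose that $\hat\beta(\infty)>\lambda B$. For large $\lambda$, (9) forces $\|f\|^2\ge\lambda B/4$. Consequently
$$r\le6C_3\|f\|^2/\lambda\le\varepsilon\|f\|^2/8,\qquad\tfrac14\|f\|^2\le\hat\beta(\infty)\le3\|f\|^2 .$$
It follows that $\hat\beta(s^{1/k}A^*)\le2\cdot3^ks+r\le\varepsilon\|f\|^2/4$, so $A^*\in\mathcal P$. It also follows that $\beta(s^{1/k}A)\le7\varepsilon\|f\|^2$ for every $A\in\mathcal P$.

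By (10), each ellipsoid $s^{-1/(2k)}\mathcal E_A$, $A\in\mathcal P$, misses at most the fraction $1/(2d)$ of $\int|\varphi_f|^2d\mu$. The intersection of any $d$ of them carries at least half of this integral. Because $|\varphi_f|\le1$, its $\mu$-measure is at least $\lambda B/8$. Lemma 3 therefore applies with
$$\omega=cs^\gamma\lambda B\ge c(\lambda B)^{1+\gamma}.$$
For a suitable $C_4$, the replacement $G=I$ is not made. Hence $G\preceq A^*$ and $\beta(\hat H)\le\beta(B^{1/k}A^*)\le3^kB$.

Jensen's inequality now gives $Ibias^2\,T\le E\beta(\hat H)\le CB$. For every sample,
$$(\det\hat H)^{-1/2}\le CB^{-\gamma}\max\{1,(\lambda B)^{-\kappa}\}.$$
Conditioning on $\hat H$ and using (1), we get
$$Ivar\,T\le E\|T-f\|^2\le CB+Cn^{-1}B^{-\gamma}\max\{1,(\lambda B)^{-\kappa}\}.$$
Finally, $B\le n^{-1}B^{-\gamma}$ by (8), and $\lambda B\asymp n^2B^{2+\gamma}/\log^2n$.

(ii) Call a diagonal shape $A'$ *close* if each of $\mathcal E_{A'}$ and $\mathcal E_{\hat A}$ lies in the other dilated by $2^dn^2$. Let $\Omega$ be the union of $B^{-1/(2k)}\mathcal E_{A'}$ over all close shapes. Define $\varphi_T$ to be $\mathbf 1_\Omega$ times the empirical characteristic function of the third part.

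Corresponding diagonal entries of two close shapes have ratio at most $n^C$. After a diagonal change of coordinates of determinant one, $B^{1/(2k)}\Omega$ therefore lies in
$$\Big\{t:\max_i|t_i|\le n^C,\ \prod_i|t_i|\le1\Big\}.$$
Hence $\mu(\Omega)\le CB^{-\gamma}\log^{d-1}n$, and the conditional variance of $T$ is at most $C\mu(\Omega)/n$. As in (i), it remains to bound the conditional squared bias by $CB$ on the event of Lemma 2. We may assume $\|f\|^2\ge C_5B$ with $C_5$ large.

Let $f\in\mathcal F_A$ with $A$ diagonal. By (1) and (11), both $\beta(B^{1/k}A)$ and $\beta(B^{1/k}\hat A)$ are at most $\|f\|^2/28$. By (10), $\mathcal E_A\cap\mathcal E_{\hat A}$ has volume at least $cB^{1+\gamma}\ge n^{-2}$.

Map one of these two ellipsoids to the unit ball, and let $a_i$ be the semiaxes of the image of the other. Since $\prod a_i=1$, the intersection has volume at most $2^d\prod\min(1,a_i)\le2^d/\max a_i$. So $\max a_i\le2^dn^2$. The same holds with the roles exchanged, and thus $A$ is close. The conditional squared bias is then $\int_{\Omega^c}|\varphi_f|^2d\mu\le B\Psi_A(f)\le B$. ∎

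## Comparison of the three classes

**Corollary.** *Fix $b\ge b_0$ and a shape $A$, and let $n\to\infty$. Then $\mathcal V_n(n^{-b},\mathcal F_A)\asymp n^{\gamma b-1}$. For $b<b_2$,*
$$\mathcal V_n(n^{-b},\mathcal F_{diag})=n^{\gamma b-1+o(1)},\qquad\mathcal V_n(n^{-b},\mathcal F_{full})=n^{\gamma b-1+\kappa(2+\gamma)(b-b_1)_++o(1)} .$$
*For $b>b_2$, both of these quantities are eventually at least $\exp(cn^{(b-b_2)/4})$. For $b>4$ they are eventually infinite.*

*Proof.* Use the inclusions $\mathcal F_I\subset\mathcal F_{diag}\subset\mathcal F_{full}$, bound (1), Theorems 1–3, and Theorem 4 with $B=n^{-b}/C$. ∎

The first threshold, $n^{-b_1}$, is the squared minimax separation rate of nonparametric testing. The second, $n^{-b_2}$, is the square of the optimal order of MISE.

The table gives the order of the least worst-case variance under $Ibias^2\le n^{-b}$, up to logarithmic factors. It is computed for $d=k=2$, the setting of the simulations of HKVZ.

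| Shape | $2/3\le b\le4/5$ | $4/5<b<4/3$ | $b>4/3$ |
|---|---|---|---|
| known | $n^{b/2-1}$ | $n^{b/2-1}$ | $n^{b/2-1}$ |
| unknown, diagonal | $n^{b/2-1}$ | $n^{b/2-1}$ | superpolynomial |
| unknown, full | $n^{b/2-1}$ | $n^{17b/4-4}$ | superpolynomial |

For example, a squared bias of order $1/n$ can be had on $\mathcal F_{diag}$ with variance $O(n^{-1/2}\log n)$. On $\mathcal F_{full}$ it forces a worst-case variance of at least $cn^{1/4}$. Solving the bounds of Theorems 1–4 for bounded variance gives the rates $n^{-2}$, $n^{-4/3}$ and $n^{-16/17}$ stated in the Introduction.

We have not determined the exact logarithmic factors or the behaviour at $b=b_2$, and the exponent in the bound $B\ge cn^{-4}$ is not claimed to be sharp.

## REFERENCES

Aaronson, S. and Shi, Y. (2004). Quantum lower bounds for the collision and the element distinctness problems. *Journal of the ACM*, **51**, pp. 595–605.

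Ammous, S., Dedecker, J. and Duval, C. (2023). Adaptive directional estimator of the density in $\mathbf R^d$ for independent and mixing sequences. arXiv:2305.13572.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Annals of Statistics*, **51**, pp. 1510–1533.

Horová, I., Koláček, J., Vopatová, K. and Zelinka, J. *Contribution to Bandwidth Matrix Choice for Multivariate Kernel Density Estimate.*

Horová, I. and Zelinka, J. (2007). Contribution to the bandwidth choice for kernel density estimates. *Computational Statistics*, **22**, pp. 31–47.

Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Lepski, O.V. and Rebelles, G. (2020). Structural adaptation in the density model. arXiv:2002.10850.

Low, M.G. (1995). Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics*, **23**, pp. 824–835.

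Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society*, **22**, pp. 925–965.

Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Annals of Mathematical Statistics*, **27**, pp. 832–837.

Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

Varet, S., Lacour, C., Massart, P. and Rivoirard, V. (2019). Numerical performance of Penalized Comparison to Overfitting for multivariate kernel density estimation. arXiv:1902.01075.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, **47**, pp. 857–883.

## Keywords

bandwidth matrix, bias–variance trade-off, undersmoothing, minimax lower bound
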